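\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xv}{\bm{x}}
\newcommand{\ev}{\bm{e}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newtheorem{theorem}{Theorem}[section]

\title{Short Proofs for Steepest and\\ Approximate Steepest Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the comparison of uniform, approximate steepest and steepest
coordinate descent by Stich, Raj and Jaggi. They showed that the one step
progress of the three methods is ordered, and that on an explicit quadratic the
two extremes stay within a factor of $4$ along an entire trajectory. We give a
simpler proof of this lower bound. A short induction on the gaps between the
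gradient entries replaces the original analysis of a polynomial root. We also
derive the sharper parametric version from elementary inequalities between
means. For the ordering itself, we write out the original averaging argument,
which we do not improve.
\end{abstract}

\section{Introduction}

A coordinate descent method changes one variable per iteration, and its
efficiency depends on how this variable is chosen. Uniform sampling (UCD) is
cheap and comes with good complexity estimates \citep{nesterov}. Steepest
coordinate descent (SCD) takes the partial derivative of largest magnitude,
which can improve these estimates by a factor as large as the dimension $n$
\citep{nutini}, but needs access to the whole gradient.

\citet{ascd} introduced approximate steepest coordinate descent (ASCD), which
needs only upper and lower bounds on the partial derivatives. They later used
such bounds for importance sampling \citep{safe}. Their comparison of the three
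methods has two parts. The first, which they call their first main result
(their Theorem~3.2), orders the guaranteed one step progress:
$\tau_{\rm UCD}\le\tau_{\rm ASCD}\le\tau_{\rm SCD}$. The second is a lower
bound (their Theorem~2.2, generalized in their Theorem~A.2): it can happen that
$\tau_{\rm SCD}\le 4\,\tau_{\rm UCD}$ at every iterate of SCD.

The technical work lies in the second part. The original proof, the only one we
are aware of, has four steps. It builds a starting point from a root of a
polynomial of degree $n-1$, and shows that SCD then visits the coordinates
cyclically. It locates the root by Taylor expansion (their Lemma~A.3). Finally,
it bounds a rational function of the root that involves powers up to $2n+2$
(their Lemma~A.4). The last two estimates must hold uniformly in $n$, and are
stated there without the calculations.

In this paper we prove their Theorem~2.2 without any of these four steps. We
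follow the gradient instead of the iterate, as is customary for Southwell's
relaxation method (cf.\ \citealp{kloster}), and observe that its entries stay
well separated. The objective function is the one of \citet{ascd}. The same
family was studied for cyclic and random coordinate orders by \citet{gurbuz},
who exploit its sign pattern through Perron--Frobenius theory.

\paragraph{Structure of the Paper and Contributions.}
In Sec.~\ref{sec:scd} we give (i) the new proof of the lower bound, with an
explicit starting point. In Sec.~\ref{sec:alg} we include (ii) a complete proof
of the ordering and point out which sampling rule it requires. The original
argument for the ordering has two sentences, and we have not found a simpler
one. In Appendix~\ref{app} we prove (iii) the general lower bound with its
original constant $3+3\alpha$. There we keep the starting point of \citet{ascd}
and replace their two analytic lemmas. No result of that paper is assumed.

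\paragraph{Notation.}
We write $[\xv]_i$ for the entries of $\xv\in\R^n$, $\ev_i$ for the unit
vectors, $J_n$ for the all-ones matrix and $[n]:=\{1,\dots,n\}$. We call $f$
coordinate-wise $L$-smooth if
$\abs{\nabla_i f(\xv+\eta\ev_i)-\nabla_i f(\xv)}\le L\abs{\eta}$ for all
$\xv$, $\eta$ and $i$. Throughout, $m:=n-1$, so that
\begin{equation}\label{eq:sums}
 \sum_{k=0}^m k=\frac{nm}{2}\,,\qquad
 \sum_{k=0}^m k^2=\frac{nm(2m+1)}{6}\ge\frac{nm^2}{3}\,.
\end{equation}

\section{Steepest Coordinate Descent}\label{sec:scd}

Let $f\colon\R^n\to\R$ be convex and coordinate-wise $L$-smooth. We consider
the iteration
\begin{equation}\label{eq:step}
 \xv_{t+1}=\xv_t-\tfrac1L\nabla_{i_t}f(\xv_t)\,\ev_{i_t}\,.
\end{equation}
UCD draws $i_t$ uniformly from $[n]$, and SCD takes an index that maximizes
$\abs{\nabla_i f(\xv_t)}$.

\subsection{One step progress}

By smoothness, step~\eqref{eq:step} lowers $f$ by at least
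$\frac1{2L}\abs{\nabla_{i_t}f(\xv_t)}^2$. As in \citet{ascd}, the \emph{one
step progress} $\tau$ of a selection rule is the expectation of this guaranteed
decrease over the choice of $i_t$. Thus
\begin{equation}\label{eq:tau}
 \tau_{\rm UCD}(\xv)=\tfrac{1}{2nL}\norm{\nabla f(\xv)}_2^2\,,\qquad
 \tau_{\rm SCD}(\xv)=\tfrac{1}{2L}\norm{\nabla f(\xv)}_\infty^2\,.
\end{equation}

\subsection{Lower bounds}

For $n\ge2$ and $0<\alpha<1$ let
\begin{equation}\label{eq:q}
 q(\xv):=\tfrac12\langle Q\xv,\xv\rangle\,,\qquad
 Q:=I_n-\tfrac{1-\alpha}{n}J_n\,.
\end{equation}
The eigenvalues of $Q$ are $\alpha$ and $1$. The gradient $Q\xv$ is obtained by
subtracting $1-\alpha$ times the mean of the entries of $\xv$ from each entry.
As in the original proof, SCD runs with the coordinate-wise smoothness constant
$L=Q_{ii}=(n-1+\alpha)/n$.

A step along coordinate $i$ subtracts $\frac1L\nabla_iq(\xv)\,Q\ev_i$ from the
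gradient. This sets entry $i$ to zero and adds $\gamma\nabla_iq(\xv)$ to every
other entry, where
\[
 \gamma:=\frac{1-\alpha}{m+\alpha}<\frac1m\,.
\]
Hence, if the gradient has the sorted entries $0\le y_0\le\dots\le y_m$, then
after one step of SCD it has the sorted entries
\begin{equation}\label{eq:shift}
 0,\quad y_0+\gamma y_m,\quad\dots,\quad y_{m-1}+\gamma y_m\,.
\end{equation}

The next statement contains Theorem~2.2 of \citet{ascd}. We add that the
gradient never vanishes, since the inequality alone is trivial for
$\xv_0=\bm 0$.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\alpha=\frac1{100}$ and $[\xv_0]_i:=i-1+\frac{99}{2}(n-1)$ for
$i\in[n]$. The iterates of SCD on $q$ satisfy
\begin{equation}\label{eq:lower}
 0<\norm{\nabla q(\xv_t)}_\infty^2\le\tfrac4n\norm{\nabla q(\xv_t)}_2^2
 \qquad\forall t\ge0\,.
\end{equation}
\end{theorem}

\begin{proof}
We show by induction on $t$ that the sorted gradient entries are nonnegative
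and that their gaps satisfy
\begin{equation}\label{eq:gaps}
 y_k-y_{k-1}\ge\gamma y_m>0\,,\qquad k=1,\dots,m\,.
\end{equation}
The entries of $\xv_0$ have mean $50m$, so $\nabla q(\xv_0)=(0,1,\dots,m)$, and
\eqref{eq:gaps} holds because $\gamma m<1$. Now assume~\eqref{eq:gaps}. In the
new list~\eqref{eq:shift} the first gap is $y_0+\gamma y_m$ and the others are
old gaps, so all are at least $\gamma y_m$. The new maximum
$y_{m-1}+\gamma y_m$ is positive and, by~\eqref{eq:gaps}, at most $y_m$. This
completes the induction.

Adding up the gaps gives $y_k\ge k\gamma y_m$. With~\eqref{eq:sums} and
$\gamma m=\frac{99m}{100m+1}>\frac9{10}$,
\[
 \norm{\nabla q(\xv_t)}_2^2\ \ge\ \gamma^2y_m^2\sum_{k=0}^m k^2
 \ \ge\ \frac{(\gamma m)^2}{3}\,n\,y_m^2
 \ \ge\ \frac n4\norm{\nabla q(\xv_t)}_\infty^2\,.\qedhere
\]
\end{proof}

The proof applies to every starting point whose gradient is nonnegative and
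satisfies~\eqref{eq:gaps}. These conditions hold strictly for the gradient
$(\epsilon,1+\epsilon,\dots,m+\epsilon)$ with small $\epsilon>0$. As $Q$ is
invertible, \eqref{eq:lower} therefore holds on a nonempty open set of starting
points.

\section{Algorithm}\label{sec:alg}

We now recall ASCD and place it between the two methods above. The algorithm
and the argument in this section are due to \citet{ascd}.

\subsection{Safe bounds and the active set}

ASCD stores estimates $\tilde g_j$ and radii $r_j\in[0,\infty]$ with
\begin{equation}\label{eq:safe}
 \abs{\nabla_jf(\xv_t)-\tilde g_j}\le r_j\qquad\forall j\in[n]\,.
\end{equation}
Initially $\tilde g_j=0$ and $r_j=\infty$. Suppose the update rule
$\mathcal M$ moves from $\xv$ to $\xv+\eta\ev_i$. It is required to return a
valid new pair $(\tilde g_i,r_i)$. For $j\ne i$, an oracle supplies
$g_{ij}(\xv)$ and $\delta_{ij}\in[0,\infty]$ with
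\[
 \abs{\nabla_jf(\xv+\eta\ev_i)-\nabla_jf(\xv)-\eta\,g_{ij}(\xv)}
 \le\abs\eta\delta_{ij}\,,
\]
and ASCD adds $\eta\,g_{ij}(\xv)$ to $\tilde g_j$ and $\abs\eta\delta_{ij}$ to
$r_j$.\footnote{We use $0\cdot\infty=0$. We have restored the term
$\nabla_jf(\xv)$ in the oracle condition and the absolute value in the update
of $r_j$, which are missing in the printed formulas.} By the triangle
inequality, this preserves~\eqref{eq:safe}. Consequently
\[
 \ell_j:=\max\{\abs{\tilde g_j}-r_j,0\}\ \le\ \abs{\nabla_jf(\xv_t)}\ \le\
 \abs{\tilde g_j}+r_j=:u_j\,.
\]
The \emph{active set} is a smallest nonempty $\cI\subseteq[n]$ such that
\begin{equation}\label{eq:active}
 u_j^2<\operatorname{av}(\cI):=\frac1{\abs\cI}\sum_{i\in\cI}\ell_i^2
 \qquad\forall j\notin\cI\,.
\end{equation}
It exists because $[n]$ qualifies. ASCD draws $i_t$ uniformly from $\cI$.

\subsection{Progress guarantee}

\begin{theorem}[Theorem~3.2 of \citealp{ascd}]\label{thm:order}
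Let $f$ be convex and coordinate-wise $L$-smooth. For every oracle and update
rule as above, and every current iterate $\xv\in\R^n$,
\[
 \tau_{\rm UCD}(\xv)\le\tau_{\rm ASCD}(\xv)\le\tau_{\rm SCD}(\xv)\,.
\]
\end{theorem}

\begin{proof}
The squares $\abs{\nabla_if(\xv)}^2$ with $i\in\cI$ have mean
$a:=2L\,\tau_{\rm ASCD}(\xv)$, and each square with $j\notin\cI$ is at most
$u_j^2<\operatorname{av}(\cI)\le a$. Hence
$\frac1n\norm{\nabla f(\xv)}_2^2\le a\le\norm{\nabla f(\xv)}_\infty^2$, which
is the claim by~\eqref{eq:tau}.
\end{proof}

\paragraph{The sampling rule.}
Uniform sampling from $\cI$ is the rule that \citet{ascd} use in their proof
and describe in their conclusion. Their pseudocode instead samples among the
maximizers of $\ell_i$ in $\cI$, and for that rule the theorem fails. Take
$f(\xv)=\frac12[\xv]_1^2+[\xv]_2^2$, $L=2$ and $\xv_0=(1,1)$, and let
$\mathcal M$ perform~\eqref{eq:step} and report the new partial derivative
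exactly. With probability $\frac12$ the first step leads to
$\xv_1=(\frac12,1)$, where $(\ell_1,\ell_2)=(\frac12,0)$,
$(u_1,u_2)=(\frac12,\infty)$ and $\cI=\{1,2\}$. Maximizing $\ell_i$ selects the
first coordinate again, with progress
$\frac1{16}<\frac{17}{32}=\tau_{\rm UCD}(\xv_1)$.

\section{Concluding Remarks}

The comparison of the three methods rests on two facts: (i) discarding
coordinates that are below average cannot lower the average, and (ii) on the
quadratic~\eqref{eq:q}, SCD preserves the gap condition~\eqref{eq:gaps}.
Together they give
\[
 \tau_{\rm UCD}\le\tau_{\rm ASCD}\le\tau_{\rm SCD}\le4\,\tau_{\rm UCD}
\]
at every point of the trajectory in Theorem~\ref{thm:lower}, whatever safe
bounds ASCD is given there. We have not addressed the observation of
\citet{ascd}, made numerically, that the lower bound eventually holds from
almost every starting point. For $\alpha=\frac1{100}$ it would suffice to show
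that, at a single iterate, $\nabla q$ or $-\nabla q$ is nonnegative and
satisfies~\eqref{eq:gaps}.

\appendix
\section{On the General Lower Bound}\label{app}

For general $\alpha$, the gap argument gives the constant $3/(\gamma m)^2$.
Theorem~A.2 of \citet{ascd} has the smaller constant $3+3\alpha$, for $n>2$ and
$\alpha<\frac12$. To obtain it we use their geometric starting point, and their
observation that SCD then only rescales and permutes the gradient. The new part
is the estimate of the norms, which needs no bound on the ratio of the
geometric progression.

\begin{theorem}\label{thm:general}
Let $n\ge2$ and $0<\alpha\le\frac12$. There is an $\xv_0\in\R^n$ for which the
iterates of SCD on $q$ satisfy
\[
 0<\norm{\nabla q(\xv_t)}_\infty^2\le
 \frac{3+3\alpha}{n}\norm{\nabla q(\xv_t)}_2^2\qquad\forall t\ge0\,.
\]
\end{theorem}

\begin{proof}
All sums run over $0,\dots,m$. The mean of the numbers $z_k:=(1-\alpha)c^k$ is
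$1-\alpha$ at $c=1$ and tends to infinity with $c$. Fix $c>1$ such that it
equals $1$, and let $\xv_0:=(z_0,\dots,z_m)$. The gradient at $\xv_0$ has the
entries $y_k=z_k-z_0$, with mean $\alpha$.

\emph{Reduction to $t=0$.}
Summing the geometric progression gives
\begin{equation}\label{eq:geom}
 cz_m-z_0=(c-1)n\,.
\end{equation}
Thus $cy_m=(c-1)(n-z_0)=(c-1)(m+\alpha)$, that is, $\gamma y_m=z_0-z_0/c$. It
follows that $y_k+\gamma y_m=z_k-z_0/c=y_{k+1}/c$ for $k<m$. So the
map~\eqref{eq:shift} divides the sorted gradient by $c$. Since this map is
linear, the same happens in every step, and it suffices to treat $t=0$.

\emph{Three inequalities.}
Write the common variance of the $y_k$ and of the $z_k$ as $v\alpha^2$, so that
\[
 \tfrac1n\sum y_k^2=(1+v)\alpha^2\,,\qquad \tfrac1n\sum z_k^2=1+v\alpha^2\,.
\]
First, the $z_k^2$ also form a geometric progression. By~\eqref{eq:geom} and
$c>1$,
\begin{equation}\label{eq:a}
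 1+v\alpha^2=\frac{c^2z_m^2-z_0^2}{(c^2-1)n}=\frac{cz_m+z_0}{c+1}
 \ge\frac{z_m+z_0}{2}=1-\alpha+\frac{y_m}{2}\,.
\end{equation}
Second, the geometric mean $\sqrt{z_0z_m}$ of the $z_k$ is at most their
arithmetic mean $1$. As $\alpha\le\frac12$,
\begin{equation}\label{eq:b}
 y_m\le\frac1{z_0}-z_0=2\alpha+\frac{\alpha^2}{1-\alpha}
 \le2\alpha(1+\alpha)\,.
\end{equation}
Third, $y_k$ is convex in $k$ and $y_0=0$, so $y_k/k$ increases for $k\ge1$.
Hence $(k-j)(jy_k-ky_j)\ge0$ for all $j,k$. Summing over $j$ and $k$, as in the
usual proof of Chebyshev's sum inequality, gives
$(\sum k)(\sum ky_k)\ge(\sum k^2)(\sum y_k)$. By Cauchy--Schwarz
and~\eqref{eq:sums},
\begin{equation}\label{eq:c}
 \sum y_k^2\ge\frac{(\sum ky_k)^2}{\sum k^2}
 \ge\frac{\sum k^2}{(\sum k)^2}\,(n\alpha)^2\ge\frac43\,n\alpha^2\,.
\end{equation}

\emph{Conclusion.}
Let $w:=\min\{v,1\}$. By~\eqref{eq:c} we have $w\in[\frac13,1]$, and
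\eqref{eq:a} and~\eqref{eq:b} together give $y_m\le2\alpha(1+\alpha w)$.
Therefore
\[
 y_m^2\le4\alpha^2(1+\alpha w)^2\le3\alpha^2(1+\alpha)(1+w)
 \le\frac{3+3\alpha}{n}\sum y_k^2\,.
\]
The middle inequality compares a convex function of $w$ with an affine one, so
it is enough to check the endpoints. At $w=\frac13$ it reads
$(1+\frac\alpha3)^2\le1+\alpha$, and at $w=1$ it reads $2(1+\alpha)\le3$. Both
hold for $0<\alpha\le\frac12$.
\end{proof}

\end{document}
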